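\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{rmk}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dif}{\mathrm d}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\vv}{\mathsf v}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Evol}{\mathfrak E_{\rm vol}}
\newcommand{\Eall}{\mathfrak E_{\rm all}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Minimal Exploration for Deterministic Policy Gradient\\ with Continuous Time and State}
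\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic policy gradient (DPG) methods for continuous-time reinforcement learning find the effect of an action by perturbing it. Cheng, Guo and Zhang showed that local perturbations suffice. One would expect that they cannot be removed, because the closed-loop diffusion of a deterministic policy depends on no action other than the prescribed one.

We determine how far the perturbations can be reduced when each action is held for a time $h$, for nonparametric classes of smooth environments and policies whose Jacobian has full row rank. If a scalar action controls the volatility and the reward, but not the drift, then no exploration is needed: statistics of consecutive increments estimate the DPG from $N$ episodes with error $\cO(N^{-1/2}+h)$. With two action coordinates this is impossible. We construct two uniformly elliptic environments whose data have the same law for every $h$ and whose gradients are opposite. Matching minimax bounds show that the least exploration level compatible with an $h$-independent number of episodes is $0$ for scalar volatility control, of order $\sqrt h$ for vector volatility control, and of order $1$ for drift control. One extra observation per step lowers the second threshold to $0$, while even the entire path does not lower the third.
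\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) seeks to control an unknown diffusion by methods that remain reliable as the decision frequency grows \cite{tallec,wzz,jz}. In applications such as trading and process control, the deployed controller is deterministic and deviations from it are costly. Often the only data are the logs of that controller. It therefore matters how much deviation is needed to learn a direction of improvement.

\paragraph{Local exploration and its limits.}
Cheng, Guo and Zhang \cite{cgz} developed a continuous-time version of the deterministic policy gradient (DPG) method of \cite{silver}. Their martingale characterization \cite[Theorem 3.2 and Remark 3]{cgz} uses only actions near the current one. Their algorithm produces such actions by adding Gaussian noise at each step, and the variance of its value update stays bounded as the step size $h$ vanishes \cite[Theorem 4.2]{cgz}. Later extensions also use exploratory actions \cite{ghy,bmy}, and so do the finite-sample off-policy analyses in \cite{ku,yao}. These works leave open how small the noise may be.

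Some noise appears unavoidable. If the feedback is applied continuously, or the system is replaced by its Euler scheme, then noiseless on-policy data depend on the coefficients only along the graph of the policy. The DPG is a derivative transversal to that graph.

\paragraph{Learning without excitation.}
The known ways around this obstruction use a parametric model. Greedy policies can be self-exploring when the dynamics are linear in finitely many parameters \cite{basei,stz,bhx}, since the model extrapolates to untried actions. Closest to our work is output over-sampling for linear systems \cite{sunsano}. There, a plant becomes identifiable in closed loop when its output is observed several times while the input is held. These results do not cover unknown nonlinear dynamics with controlled volatility. We are led to ask:
\begin{center}
How little exploration suffices to estimate the DPG, without a parametric model,\\ from a number of episodes that does not grow as $h\to0$?
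\end{center}

\paragraph{Our work.}
We answer this question for a diffusion whose actions are held between decision times. Let $\eps$ be the root mean square size of the action perturbations. We show that estimating the DPG to a small accuracy $\eta$ takes $\Theta(\vv/\eta^2)$ episodes in the minimax sense, once $h+\eps^2\le c\eta$, where $\vv$ is given in Table \ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Observations at & Observations also at midpoints,\\
The action enters & decision times & or of the entire path\\
\midrule
volatility and reward, $d=1$ & $1$ & $1$\\
volatility and reward, $d\ge2$ & $1+h/\eps^2$ & $1$\\
drift, volatility and reward & $1/\eps^2$ & $1/(\eps^2+h)$\\
\bottomrule
\end{tabular}
\caption{The factor $\vv=\vv(h,\eps)$ for actions in $\R^d$, with $1/0=\infty$.}\label{tab}
\end{table}

\noindent The table rests on three contributions.
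\begin{itemize}[leftmargin=2em]
\item DPG without exploration: we give explicit on-policy statistics whose means contain the action derivatives of the coefficients (Theorem \ref{thm:moment}). For scalar volatility control they need neither noise nor intermediate observations, and their variance is bounded uniformly in $h$.
\item An obstruction and lower bounds: for $d\ge2$ we construct a dependence of the volatility on the action that is exactly invisible at every step size (Theorem \ref{thm:invisible}). We prove a lower bound for each entry of the table, valid for all estimators and all adaptive exploration rules (Theorem \ref{thm:lower}).
\item An optimal estimator: we attain every entry without being given the value function or any coefficient (Theorem \ref{thm:upper}). This yields the exploration thresholds $0$, $\sqrt h$ and $1$ (Corollary \ref{cor}).
\end{itemize}

The entry $1/\eps^2$ is the familiar cost of a finite difference, and the last column is a nonparametric form of the over-sampling idea in \cite{sunsano}, with sharp rates. The first two entries of the middle column come from a different mechanism, which to our knowledge is new in RL. The skewness of an increment sees how the volatility varies with the state while the action is frozen. The covariance of that increment with the next squared increment sees the same variation with the action refreshed. Their difference isolates the action. These two moments are familiar in econometrics as skewness and leverage \cite{neuberger}.

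\paragraph{Notations.}
We write $B:B'=\operatorname{Tr}(B^\top B')$, and $e_i$ for the $i$-th unit vector. The norm $\|u\|_j$ is the largest supremum norm of a derivative of $u$ of order at most $j$. Positive constants $c,C$ may change from line to line. They depend only on $n,d,T,\psi$ and the quantities in Assumptions \ref{as:reg} and \ref{as:nd}, and never on $N,h,\eps$.

\section{Problem Formulation of Gradient Estimation}\label{sec:form}

Fix $T>0$ and $n\ge d\ge1$. An environment consists of coefficients $b,\sigma,r,g$ and the law of an initial state $\xi_0$. Under an $\R^d$-valued control $\alpha$, the state $X$ in $\R^n$ and the accrued reward $Z$ satisfy
\begin{equation}\label{eq:sde}
\dif X_t=b(t,X_t,\alpha_t)\dif t+\sigma(t,X_t,\alpha_t)\dif W_t,\quad X_0=\xi_0,\qquad Z_t=\int_0^tr(s,X_s,\alpha_s)\dif s,
\end{equation}
where $W$ is an $n$-dimensional Brownian motion independent of $\xi_0$. The objective is $\E[Z_T+g(X_T)]$. A discount factor can be absorbed into $r$ and $g$. We set $\Sigma=\sigma\sigma^\top$.

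The agent knows a deterministic policy $\mu:[0,T]\times\R^n\to\R^d$ and a direction $\psi\in C_c^\infty((0,T)\times\R^n;\R^d)$. For a function $f(t,x,a)$, write $\bar f(t,x)=f(t,x,\mu(t,x))$. Let $X^\mu$ be the state under $\alpha_t=\mu(t,X^\mu_t)$, and let $V$ be the corresponding value function.

\begin{Assumption}\label{as:reg}
There are constants $(M_j)_{j\ge0}$ such that $b,\sigma,r,g,\mu$ are smooth, with derivatives of order $j\ge0$ bounded by $M_j(1+|x|+|a|)^2$. The functions $b,\sigma,\mu$ are $M_0$-Lipschitz in $(x,a)$, and $\E|\xi_0|^j\le M_j$ for all $j$.
\end{Assumption}

Define the generator and the advantage rate function by
\[
\cL[\varphi](t,x,a)=\partial_t\varphi+b(t,x,a)\cdot\partial_x\varphi+\tfrac12\Sigma(t,x,a):\partial_{xx}^2\varphi,\qquad A=\cL[V]+r.
\]
Let $J(\phi)$ be the objective of the policy $\mu_\phi=\mu+\phi\psi$. It\^o's formula gives $J(\phi)-J(0)=\E\int_0^TA(t,X_t^{\mu_\phi},\mu_\phi(t,X^{\mu_\phi}_t))\dif t$. Since $\bar A=0$ and $\psi$ has compact support, dividing by $\phi$ yields the DPG formula of \cite[Proposition 3.1]{cgz} (see also \cite{gm}):
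\begin{equation}\label{eq:G}
G:=J'(0)=\E\int_0^T\sum_{i=1}^d\psi_i\Big(\partial_{a_i}b\cdot\partial_xV+\tfrac12\partial_{a_i}\Sigma:\partial^2_{xx}V+\partial_{a_i}r\Big)(t,X_t^\mu)\dif t.
\end{equation}
Here and below, action derivatives are evaluated at $a=\mu(t,x)$ unless stated otherwise. The goal is to estimate $G$.

\begin{Assumption}\label{as:nd}
There are $\kappa>0$ and a bounded open set $U$, with $\supp\psi\subset U\subset(0,T)\times\R^n$, on which
\[
\bar\Sigma\succeq\kappa I_n,\qquad \partial_x\mu\,\partial_x\mu^\top\succeq\kappa I_d,\qquad \rho\ge\kappa.
\]
Here $\rho$ is the density on $U$ of $\mathbb P(X^\mu_t\in\dif x)\dif t$, which exists by the first condition.
\end{Assumption}

Thus, where the policy is to be changed, the state is noisy, the action responds to the state, and the region is visited. With $\mu,\psi,(M_j),U,\kappa$ fixed, let $\Eall$ be the class of environments satisfying both assumptions. Let $\Evol$ be the subclass in which $b$ does not depend on $a$.

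Data are collected with step size $h=T/K\le1$, where $K\ge2$ and $t_k=kh$. In each of $N$ episodes, \eqref{eq:sde} is run with the held actions
\[
\alpha_t=\mu(t_k,X_{t_k})+\zeta_k,\qquad t\in[t_k,t_{k+1}).
\]
The perturbation $\zeta_k$ may depend on private randomness and on everything observed so far, including earlier episodes. The rule has \emph{exploration level} $\eps\in[0,1]$ if $\E|\zeta_k|^2\le d\eps^2$ for every step, episode and environment. This covers independent noise, correlated noise and perturbations of policy parameters. Level $0$ means that only $\mu$ is executed.

The agent observes $g(X_T)$ and the pair $(X_t,Z_t)$ at the decision times (\emph{grid data}), at all multiples of $h/2$ (\emph{midpoint data}), or at all times (\emph{path data}). For a class $\mathfrak E$ and a type of data, the minimax risk is
\[
\mathcal R(N,h,\eps)=\inf\ \sup_{\mathfrak E}\ \E|\hat G-G|,
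\]
with the infimum over exploration rules of level $\eps$ and estimators $\hat G$. The first two rows of Table \ref{tab} refer to $\Evol$, and the third to $\Eall$.

\section{Main Theoretical Results}

We first show what held actions reveal. We then exhibit what they conceal, and derive the lower bounds.

\subsection{Moment Characterization of Action Derivatives}

For an interval $[s,t]$, set
\[
Y^b[s,t]=X_t-X_s,\qquad Y^\Sigma[s,t]=(X_t-X_s)(X_t-X_s)^\top,\qquad Y^r[s,t]=Z_t-Z_s.
\]
Abbreviate $Y^f_k=Y^f[t_k,t_{k+1}]$, $\Delta_k=Y_k^b$, $R_k=Y^r_k$, and $\Delta_k^p=p\cdot\Delta_k$ for $p\in\R^n$. Without exploration, we use the following statistics, where $f\in\{b,\Sigma,r\}$:
\begin{align}
S_k^{\rm sk}(p)&=\frac1h\Big(\Delta_k^p\Delta_{k+1}^p\big(\Delta_k^p+\Delta_{k+1}^p\big)-\frac23(\Delta_k^p)^3\Big),\label{eq:sk}\\
S_k^{\rm rw}&=\frac1h(R_{k+1}-R_k)(\Delta_k-\Delta_{k+1}),\\
S_k^{{\rm mid},f}&=\frac4hY^b[t_k,t_k+\tfrac h2]\otimes\Big(Y^f[t_{k+1},t_{k+1}+\tfrac h2]-Y^f[t_k+\tfrac h2,t_{k+1}]\Big).
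\end{align}
We identify the cubic form $S^{\rm sk}_k$ with its vector of coefficients. The first two statistics need only grid data. When $\zeta_k=\eps\omega_k$, with $\eps>0$ and independent $\omega_k\sim\mathcal N(0,I_d)$, we use the usual score statistic $S_k^{{\rm ex},f}=\eps^{-1}\omega_k\otimes Y_k^f$.

\begin{thm}\label{thm:moment}
Suppose Assumption \ref{as:reg} holds, and let $w_i=\bar\Sigma\,\partial_x\mu_i\in\R^n$. Associate with each statistic a function $s(t,x)$ and a number $\vv_S$ as follows, with $\eps=0$ in the first three rows:
\[
\begin{array}{lll}
\toprule
S & s & \vv_S\\
\midrule
S^{\rm sk} & p\mapsto\sum_i(p\cdot w_i)\,(p^\top\partial_{a_i}\Sigma\,p)\quad & 1\\
S^{\rm rw} & \sum_iw_i\,\partial_{a_i}r & 1\\
S^{{\rm mid},f}\quad & \sum_iw_i\otimes\partial_{a_i}f & 1/h\text{ if }f=b,\text{ and }1\text{ otherwise}\\
S^{{\rm ex},f} & \partial_af & 1/\eps^2\text{ if }f=b,\text{ and }1+h/\eps^2\text{ otherwise}\\
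\bottomrule
\end{array}
\]
For every $u\in C_b^4([0,T]\times\R^n)$, the sum $\Lambda^S(u)=\sum_{k=0}^{K-2}u(t_k,X_{t_k})S_k$ satisfies
\begin{equation}\label{eq:moment}
\Big|\E\Lambda^S(u)-\E\int_0^T(us)(t,X_t^\mu)\dif t\Big|\le C(h+\eps^2)\|u\|_4,\qquad \E|\Lambda^S(u)|^2\le C\vv_S\|u\|_0^2.
\end{equation}
\end{thm}

These identities play the role of the martingale orthogonality conditions in \cite{cgz}, with $u$ as the test function. For $d=1$, the first row is the product of the linear form $p\cdot w_1$ and the quadratic form $p^\top\partial_a\Sigma\,p$. Under Assumption \ref{as:nd} we have $w_1\ne0$ on $U$, so polynomial division recovers the whole matrix $\partial_a\Sigma$, in every state dimension.

\begin{example}
Let $\dif X_t=(c_0X_t+c_1\alpha_t)\dif W_t$ and $\mu(t,x)=\lambda x$ with $n=d=1$. The closed-loop diffusion depends only on $\gamma=c_0+c_1\lambda$. With held actions, given $X_{t_k}=x$ and up to $\cO(h^3)$,
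\[
\E[\Delta_k\Delta_{k+1}^2]=2\gamma^4x^3h^2,\qquad \E[\Delta_k^2\Delta_{k+1}]=0,\qquad \E[\Delta_k^3]=3c_0\gamma^3x^3h^2.
\]
Hence $S^{\rm sk}_k(1)$ has mean $2c_1\lambda\gamma^3x^3h+\cO(h^2)$, which separates $c_1$ from $c_0$ when $\lambda\gamma x\neq0$.
\end{example}

\begin{rmk}[The role of the hold]\label{rmk:euler}
The information in \eqref{eq:sk} does not fade as $h\to0$, yet it is absent at $h=0$. Take $n=d=1$, $\mu=x$, $\xi_0=0$, $b=r=0$, $g=x^2$ and $\Sigma=1\pm\frac12\sin(a-x)$. These two environments have the same closed-loop diffusion and the same Euler scheme, while $G=\pm\frac12\E\int_0^T\psi(t,W_t)\dif t$. An analysis that starts from either model therefore misses the effect.
\end{rmk}

\begin{rmk}[The rank condition]
Some condition on $\partial_x\mu$ is necessary. If $\mu$ takes values in the hyperplane orthogonal to $e$, adding $e\cdot a$ to $r$ changes no observation at level $0$. It changes $G$ by $\E\int_0^Te\cdot\psi(t,X_t^\mu)\dif t$.
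\end{rmk}

\subsection{An Invisible Volatility for Vector Actions}

For $d\ge2$, the cubic form in Theorem \ref{thm:moment} no longer determines $\partial_a\Sigma$. For instance, $p_1\cdot p_2^2+p_2\cdot(-p_1p_2)=0$. The next theorem shows that no other statistic can do better. In the rest of this section we take
\begin{equation}\label{eq:hard}
\mu(t,x)=(x_1,\dots,x_d),\qquad \psi=\psi_0e_1,\qquad 0\le\psi_0\in C_c^\infty\big((0,T)\times(-1,1)^n\big),\quad\psi_0\not\equiv0,
\end{equation}
and set $\Psi=\E\int_0^T\psi_0(t,W_t)\dif t>0$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/16,\infty)$. For $y\in\R^2$ and $|\theta|\le1$, define
\begin{equation}\label{eq:Q}
Q(y)=\chi(|y|^2)\begin{pmatrix}0&-y_2\\-y_2&2y_1\end{pmatrix},\qquad
\Sigma_\theta(x,a)=\diag\big(I_2+\theta Q(x_1-a_1,x_2-a_2),\,I_{n-2}\big).
\end{equation}
The operator norm of $Q(y)$ is at most $\min\{2|y|,1/2\}$. Hence $\frac12I\preceq\Sigma_\theta\preceq\frac32I$, and $\Sigma_\theta^{1/2}$ has bounded derivatives of all orders.

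\begin{thm}\label{thm:invisible}
Let $d\ge2$ and assume \eqref{eq:hard}. Consider the environments with $\xi_0=0$, $b=0$, $\sigma=\Sigma_\theta^{1/2}$, $r=0$ and $g(x)=x_2^2$, for $|\theta|\le1$. Their gradients are $G=-2\theta\Psi$. At exploration level $0$, the sequence $(X_{t_k})_{k\le K}$ has the law of $(W_{t_k})_{k\le K}$ for every $\theta$ and every $h$.
\end{thm}

In particular, unlimited on-policy grid data, collected at all step sizes, cannot reveal the sign of $G$.

\begin{rmk}[Fake Brownian motion]
Within each step, the increment of the state is a martingale diffusion with Brownian marginals. Such processes in the plane were constructed in \cite{prs}. Here we also need a smooth, uniformly elliptic coefficient with nonzero derivative at the starting point, and an estimate of what happens when that point is moved (Lemma \ref{lem:entropy}).
\end{rmk}

\subsection{Minimax Lower Bounds}

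\begin{thm}\label{thm:lower}
Let $n\ge d\ge1$ and assume \eqref{eq:hard}. There are $(M_j)$, $U$, $\kappa$ and $c>0$ such that, in every case of Table \ref{tab} and for all $N$, $h$ and $\eps$,
\[
\mathcal R(N,h,\eps)\ge c\min\Big\{1,\sqrt{\vv(h,\eps)/N}\Big\}.
\]
This remains true if the agent is given $r$, $g$ and the law of $\xi_0$.
\end{thm}

\begin{rmk}[Consequence for multi-step temporal differences]
The variance bound of \cite[Theorem 4.2]{cgz} concerns the value update. Theorem \ref{thm:lower} limits any extension of it to the policy gradient. With grid data, no choice of critic, loss or window length has a worst-case sample size independent of $h$ if $\eps\to0$ under drift control, or if $\eps=o(\sqrt h)$ under vector volatility control.
\end{rmk}

\section{Algorithm Design and Analysis}

\subsection{Algorithm Design}\label{sec:alg}

\paragraph{Choice of statistics.}
Let $\mathcal I=\{\Sigma,r\}$ for $\Evol$ and $\mathcal I=\{b,\Sigma,r\}$ for $\Eall$. We collect data and form a vector statistic $S$ in one of three ways.
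\begin{enumerate}[(a)]
\item For $\Evol$ with $d=1$ and grid data, take $\zeta_k=0$ and $S=(S^{\rm sk},S^{\rm rw})$.
\item For midpoint or path data, if the class is $\Evol$ or if $\eps^2\le h$, take $\zeta_k=0$ and $S=(S^{{\rm mid},f})_{f\in\mathcal I}$.
\item In all other cases with $\eps>0$, take $\zeta_k=\eps\omega_k$ and $S=(S^{{\rm ex},f})_{f\in\mathcal I}$.
\end{enumerate}
These cover all cases with $\vv<\infty$, and each component of $S$ has $1\le\vv_S\le2\vv$.

In each case $s=\mathsf M(t,x,\bar\Sigma)\,(\partial_af)_{f\in\mathcal I}$ for a known linear map $\mathsf M$ that depends smoothly on its arguments. This map is injective whenever $(t,x)\in U$ and its matrix argument is positive definite. In case (a), this holds because $w_1\neq0$ and a product of nonzero polynomials is nonzero. In case (b), it holds because $w_1,\dots,w_d$ are linearly independent. In case (c), $\mathsf M$ is the identity. Therefore
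\begin{equation}\label{eq:inverse}
(\partial_af)_{f\in\mathcal I}=(\mathsf M^\top\mathsf M)^{-1}\mathsf M^\top s\quad\text{on }U.
\end{equation}

\paragraph{The gradient as a functional of densities.}
For each episode, form
\[
\Lambda(u)=\sum_{k=0}^{K-2}u(t_k,X_{t_k})\Big(h,\ h\big(Z_T-Z_{t_k}+g(X_T)\big),\ Y_k^b,\ Y_k^\Sigma,\ S_k\Big).
\]
For $u$ supported in $U$ this estimates $\int um$, where
\[
m=\rho\cdot(1,V,\bar b,\bar\Sigma,s).
\]
Write $z=(t,x)$ and $\mathcal Jm=(m,\partial_xm,\partial^2_{xx}m)$. The functions $V,\bar\Sigma,s$ are ratios of components of $m$. Substituting \eqref{eq:inverse} into \eqref{eq:G} thus gives
\begin{equation}\label{eq:F}
G=\int F(z,\mathcal Jm(z))\dif z
\end{equation}
for an explicit function $F$ that vanishes for $z\notin\supp\psi$. It is smooth wherever the component representing $\rho$ is positive and the one representing $\rho\bar\Sigma$ is positive definite. On $\supp\psi$, the values of $\mathcal Jm$ lie in a compact subset of this region that is the same for the whole class (see Section \ref{sec:pfupper}). We multiply $F$ by a fixed smooth cutoff equal to one near that subset. Then $F\in C_c^\infty$, and \eqref{eq:F} still holds.

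\paragraph{Smoothing.}
We use an undersmoothed plug-in estimator, in the manner of \cite{goldstein}. Let $P=2(n+7)$. Choose an even smooth kernel $\mathsf k$, supported in the unit ball of $\R^{n+1}$, with integral one and vanishing moments of orders $1,\dots,P-1$. Let $\ell_0\in(0,1]$ be less than half the distance from $\supp\psi$ to the complement of $U$. Set
\[
\tau=h+\eps^2+\sqrt{\vv/N},\qquad \ell=\ell_0\min\{1,\tau\}^{1/P},\qquad \mathsf k_\ell=\ell^{-n-1}\mathsf k(\cdot/\ell).
\]
With $\Lambda_N$ the average of $\Lambda$ over the $N$ episodes, the estimator is
\begin{equation}\label{eq:est}
\hat m(z)=\Lambda_N\big(\mathsf k_\ell(z-\cdot)\big),\qquad \hat G=\int F(z,\mathcal J\hat m(z))\dif z.
\end{equation}

\subsection{Analysis of Sample Complexity}

\begin{thm}\label{thm:upper}
Let $\mu$ and $\psi$ be arbitrary, subject to Assumptions \ref{as:reg} and \ref{as:nd}. In every case of Table \ref{tab} with $\vv<\infty$, the estimator \eqref{eq:est} satisfies, uniformly over the class,
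\[
\E|\hat G-G|\le C\Big(h+\eps^2+\sqrt{\vv(h,\eps)/N}\Big).
\]
In particular, for $\Evol$ with $d=1$, grid data without exploration give $\E|\hat G-G|\le C(h+N^{-1/2})$.
\end{thm}

Let $N^*(\eta,h,\eps)$ be the least $N$ with $\mathcal R(N,h,\eps)\le\eta$, or $\infty$ if there is none.

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm:lower}, there is $c>0$ such that the following hold for $0<\eta<c$.
\begin{enumerate}[(1)]
\item If $h+\eps^2\le c\eta$, then $c\,\vv/\eta^2\le N^*(\eta,h,\eps)\le C\vv/\eta^2$.
\item Let $\eps=\eps(h)$. Then $\limsup_{h\to0}N^*(\eta,h,\eps(h))$ is finite
\begin{itemize}
\item always, for $\Evol$ with $d=1$ or with midpoint or path data;
\item if and only if $\liminf_{h\to0}\eps(h)/\sqrt h>0$, for $\Evol$ with $d\ge2$ and grid data;
\item if and only if $\liminf_{h\to0}\eps(h)>0$, for $\Eall$ with any type of data.
\end{itemize}
\end{enumerate}
\end{cor}

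\begin{rmk}[Drift tied to volatility]
The upper bounds for $\Evol$ also hold when $\partial_ab$ is a known smooth function of $(t,x,\bar b,\bar\Sigma,\partial_a\Sigma)$, since only $F$ changes. An example is wealth dynamics with $n=1$ and $b=\lambda(t,x)\sigma(t,x,a)$ for an unknown market price of risk $\lambda$. There $\partial_ab=\bar b\,\partial_a\Sigma/(2\bar\Sigma)$.
\end{rmk}

\section{Proofs of Main Results}

In estimates conditional on a state $x$ and an action $a$, the symbol $\cO(\delta)$ denotes a quantity bounded by $C\delta(1+|x|+|a|)^C$. A smooth function is \emph{regular} if it and each of its derivatives are $\cO(1)$. Let $\cF_k$ be the history of an episode up to $t_k$, before $\zeta_k$ is drawn.

\subsection{Proof of Theorem \ref{thm:moment}}

The first lemma collects short-time expansions under a held action.

\begin{lemma}\label{lem:local}
Suppose Assumption \ref{as:reg} holds. Let $X_t=x$, and hold the action $a$ on $[t,t+\delta]$, where $\delta\le1$. Write $Y^f=Y^f[t,t+\delta]$, $\Delta=Y^b$ and $R=Y^r$. With all right-hand sides evaluated at $(t,x,a)$, the following hold.
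\begin{enumerate}[(1)]
\item For each $q\ge1$, $\E|\Delta|^q=\cO(\delta^{q/2})$ and $\E|R|^q=\cO(\delta^q)$.
\item $\E Y^f=\delta f+\delta^2c^f_{t,\delta}(x,a)$, where $c^f_{t,\delta}$ is regular, uniformly in $t$ and $\delta$.
\item Let $\varphi(t,x)$ be regular, possibly depending on $a$, and put $\varphi'=\varphi(t+\delta,X_{t+\delta})$. Up to $\cO(\delta^2)$,
\[
\E\varphi'=\varphi+\delta\cL[\varphi],\qquad \E[\Delta\varphi']=\delta(b\varphi+\Sigma\partial_x\varphi),\qquad \E[Y^f\varphi']=\delta f\varphi\quad(f\in\{\Sigma,r\}).
\]
\item Let $|p|\le1$ and $\Sigma_p=p^\top\Sigma p$. Up to $\cO(\delta^3)$,
\[
\E(p\cdot\Delta)^3=\delta^2\big(3(p\cdot b)\Sigma_p+\tfrac32p^\top\Sigma\partial_x\Sigma_p\big),\qquad \E[R\Delta]=\delta^2\big(rb+\tfrac12\Sigma\partial_xr\big).
\]
\end{enumerate}
\end{lemma}

The second compares the observed process with $X^\mu$.

\begin{lemma}\label{lem:weak}
Suppose Assumption \ref{as:reg} holds and $\zeta_k=\eps\omega_k$ with $\eps\in[0,1]$. Then all moments of $\sup_t|X_t|$ are bounded uniformly in $h$ and $\eps$. For regular $s$ and $u\in C_b^4$,
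\[
\Big|\E\sum_{k=0}^{K-2}h\,(us)(t_k,X_{t_k})-\E\int_0^T(us)(t,X_t^\mu)\dif t\Big|\le C(h+\eps^2)\|u\|_4.
\]
Moreover, $\E[Z_T-Z_{t_k}+g(X_T)\mid\cF_k]=V(t_k,X_{t_k})+\cO(h+\eps^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
We claim that each statistic satisfies
\begin{equation}\label{eq:claim}
\E[S_k\mid\cF_k]=h\,s(t_k,X_{t_k})+\cO\big(h(h+\eps^2)\big),\qquad \E[|S_k|^2\mid\cF_k]=\cO(h\vv_S).
\end{equation}
The second bound follows from Lemma \ref{lem:local}(1) and H\"older's inequality. Indeed, the conditional second moment is $\cO(h)$ for $S^{\rm sk},S^{\rm rw},S^{{\rm mid},\Sigma},S^{{\rm mid},r}$, and $\cO(1)$ for $S^{{\rm mid},b}$. It is $\cO(h/\eps^2)$ for $S^{{\rm ex},b}$, and $\cO(h^2/\eps^2)$ for the other two.

For the first bound, condition on $\cF_k$, and let $t=t_k$, $x=X_{t_k}$ and $a=\mu(t,x)$. We use the chain rule in the form
\begin{equation}\label{eq:chain}
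\Sigma\,(\partial_x\bar f-\partial_xf)=\sum_iw_i\,\partial_{a_i}f\qquad\text{at }(t,x,a),
\end{equation}
valid for each scalar component $f$ of the coefficients.

\emph{The statistic $S^{\rm sk}$.} The action is refreshed at $t_{k+1}$. By Lemma \ref{lem:local}(2),
\[
\E[Y_{k+1}^f\mid\cF_{k+1}]=h\bar f(t_{k+1},X_{t_{k+1}})+h^2\tilde c(X_{t_{k+1}})
\]
with $\tilde c$ regular. Parts (3) and (4) of the lemma then give, up to $\cO(h^3)$,
\begin{align*}
\E[\Delta_k^p(\Delta^p_{k+1})^2]&=h^2\big((p\cdot b)\Sigma_p+p^\top\Sigma\partial_x\bar\Sigma_p\big),\\
\E[(\Delta_k^p)^2\Delta^p_{k+1}]&=h^2(p\cdot b)\Sigma_p,\\
\tfrac23\E[(\Delta_k^p)^3]&=h^2\big(2(p\cdot b)\Sigma_p+p^\top\Sigma\partial_x\Sigma_p\big).
\end{align*}
Add the first two lines and subtract the third. The drift terms cancel, and \eqref{eq:chain} gives the claim.

\emph{The statistic $S^{\rm rw}$.} In the same way, up to $\cO(h^3)$,
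\begin{gather*}
\E[R_{k+1}\Delta_k]=h^2(rb+\Sigma\partial_x\bar r),\qquad \E[R_k\Delta_{k+1}]=h^2rb,\\
\E[R_k\Delta_k]=\E[R_{k+1}\Delta_{k+1}]=h^2(rb+\tfrac12\Sigma\partial_xr).
\end{gather*}
The last expectation uses part (4) at time $t_{k+1}$, followed by part (3). Hence $\E S_k^{\rm rw}=h\Sigma(\partial_x\bar r-\partial_xr)+\cO(h^2)$.

\emph{The statistic $S^{{\rm mid},f}$.} Let $\delta=h/2$. The action is $a$ on $[t+\delta,t+2\delta)$ and is refreshed at $t+2\delta$. By parts (2) and (3), the mean of $Y^f[t+2\delta,t+3\delta]-Y^f[t+\delta,t+2\delta]$ given the history up to $t+\delta$ is
\[
\delta\varphi_1(t+\delta,X_{t+\delta})+\delta^2\varphi_2(X_{t+\delta})+\cO(\delta^3),\qquad \varphi_1=\bar f-f(\cdot,\cdot,a),
\]
with $\varphi_2$ regular. Multiply by $X_{t+\delta}-x$ and apply part (3). Since $\varphi_1(t,x)=0$, the result is $\delta^2\Sigma\partial_x\varphi_1+\cO(\delta^3)$. Now use \eqref{eq:chain} and $4\delta^2/h=h$.

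\emph{The statistic $S^{{\rm ex},f}$.} Part (2) and Gaussian integration by parts give
\[
\E S_k^{{\rm ex},f}=h\,\E\,\partial_af(t,x,a+\eps\omega_k)+h^2\E\,\partial_ac^f_{t,h}(x,a+\eps\omega_k)=h\,\partial_af+\cO(h\eps^2+h^2),
\]
where the last step is Taylor's formula with $\E\omega_k=0$. This proves \eqref{eq:claim}.

The bias bound in \eqref{eq:moment} follows from \eqref{eq:claim} and Lemma \ref{lem:weak}. For the second moment, let $D_k=u(t_k,X_{t_k})(S_k-\E[S_k\mid\cF_k])$. It is $\cF_{k+2}$-measurable, so the $D_k$ with even $k$ are martingale differences, and so are those with odd $k$. Thus
\[
\E\Big|\sum_kD_k\Big|^2\le2\sum_k\E|D_k|^2\le C\vv_S\|u\|_0^2.
\]
By \eqref{eq:claim}, the sum of the conditional means has $L^2$ norm at most $C\|u\|_0$. As $\vv_S\ge1$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm:invisible}}

The next lemma shows that the perturbation \eqref{eq:Q} is invisible from the origin and barely visible from nearby points. Its constant does not depend on $h$.

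\begin{lemma}\label{lem:entropy}
Let $P^\theta_t(y,\cdot)$ be the transition kernel of the planar diffusion with zero drift and covariance $I_2+\theta Q$. For all $y\in\R^2$, $|\theta|\le1$ and $h\in(0,1]$,
\[
\KL\big(\mathcal N(y,hI_2)\,\big\|\,P_h^\theta(y,\cdot)\big)\le C\theta^2|y|^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:invisible}]
Since $Q(0)=0$, we have $X^\mu=W$ and $V=x_2^2+T-t$. Also $\partial_{a_1}\Sigma_\theta=-2\theta e_2e_2^\top$ on the graph of $\mu$. So \eqref{eq:G} gives $G=-2\theta\Psi$.

While an action $a$ is held, $(X_1-a_1,X_2-a_2)$ is the diffusion of Lemma \ref{lem:entropy}, started at $y=-(\zeta_{k,1},\zeta_{k,2})$. The other coordinates move as independent Brownian motions. If $\zeta_k=0$, the lemma shows that $\Delta_k$ has conditional law $\mathcal N(0,hI_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We use four families of environments, indexed by $\theta\in[0,1]$. In each, $\xi_0=0$, $r=0$, $\sigma=\Sigma^{1/2}$, and $g$ does not depend on $\theta$. In each, $X^\mu$ is a Brownian motion with a constant drift of norm at most $1$ and a constant covariance between $I$ and $3I$. Take for $U$ a neighborhood of $\supp\psi$ with compact closure in $(0,T)\times\R^n$. Both assumptions then hold with constants independent of $\theta$ and $h$.

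Fix an exploration rule of level $\eps$. Let $\mathbb P_\theta$ be the joint law of the data and the private randomness, and let $G_\theta$ be the gradient. By Le Cam's method and Pinsker's inequality \cite[Chapter 2]{tsybakov}, if $\KL(\mathbb P_0\|\mathbb P_\theta)\le1/2$, then every estimator has risk at least $|G_\theta-G_0|/4$ in one of the two environments. Suppose a family satisfies
\begin{equation}\label{eq:lecam}
|G_\theta-G_0|\ge c\theta,\qquad\KL(\mathbb P_0\|\mathbb P_\theta)\le CN\theta^2/\vv'\qquad\text{for }0\le\theta\le c.
\end{equation}
Taking $\theta$ to be a small multiple of $\min\{1,\sqrt{\vv'/N}\}$ then proves the bound with $\vv'$ in place of $\vv$.

The agent's rule is the same in both environments. By the chain rule, $\KL(\mathbb P_0\|\mathbb P_\theta)$ is therefore the sum, over $NT/h$ steps, of the $\mathbb P_0$-expected divergences of one step given its initial state and action.

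\emph{Family 1: $\Evol$, path data, $\vv'=1$.} Take
\[
b=\theta e_1,\qquad \Sigma=\diag\big(1+\tfrac12\sin(a_1-x_1),I_{n-1}\big),\qquad g=\sin x_1.
\]
By Girsanov's theorem, one step contributes at most $\theta^2h$. Here $X_t^\mu=W_t+\theta te_1$, $V=e^{-(T-t)/2}\sin(x_1+\theta(T-t))$ and $\partial_{a_1}A=-V/4$. So $G_\theta$ is smooth in $\theta$ and independent of $h$. With $p_t$ the density of $W_t$,
\[
\partial_\theta G_\theta\big|_{\theta=0}=-\frac14\iint\psi_0(t,x)\,e^{-(T-t)/2}\big[(T-t)\cos x_1+x_1\sin x_1\big]p_t(x)\dif x\dif t.
\]
This is negative because $|x_1|<1$ on $\supp\psi_0$, and \eqref{eq:lecam} follows.

\emph{Family 2: $\Evol$, $d\ge2$, grid data, $\vv'=h/\eps^2$.} Take the environments of Theorem \ref{thm:invisible}, for which $G_\theta=-2\theta\Psi$. By Lemma \ref{lem:entropy}, one step contributes at most $C\theta^2\E|\zeta_k|^2\le C\theta^2\eps^2$.

\emph{Family 3: $\Eall$, path data, $\vv'=1/(\eps^2+h)$.} Take $b=\theta(a_1-x_1)e_1$, $\Sigma=I$ and $g=x_1$. Then $V=x_1$ and $G_\theta=\theta\Psi$. By Girsanov's theorem, one step contributes
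\[
\frac{\theta^2}2\int_0^h\big(\E\zeta_{k,1}^2+s\big)\dif s\le C\theta^2h(\eps^2+h).
\]

\emph{Family 4: $\Eall$, grid data, $\vv'=1/\eps^2$.} Keep $b$ and $g$ from Family 3, and take
\[
\Sigma=\diag\Big(\frac{2\theta h}{1-e^{-2\theta h}},\,I_{n-1}\Big),
\]
with $\Sigma=I$ at $\theta=0$. The first entry lies in $[1,3]$, so $G_\theta=\theta\,\E\int_0^T\psi_0(t,\sigma W_t)\dif t\ge c\theta$. Within a step, $X_1-a_1$ is an Ornstein--Uhlenbeck process started at $-\zeta_{k,1}$. By the choice of $\Sigma$, the increment $\Delta_k$ has conditional law $\mathcal N\big(\zeta_{k,1}(1-e^{-\theta h})e_1,\,hI\big)$. One step thus contributes at most $\theta^2h\,\E\zeta_{k,1}^2/2\le C\theta^2h\eps^2$.

A lower bound for path data also holds for coarser data. Family 1 therefore gives the entries equal to $1$, and Families 1 and 2 together give $1+h/\eps^2$. Families 3 and 4 give the last row.
\end{proof}

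\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor}}\label{sec:pfupper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use interior regularity for parabolic equations: a distributional solution of a uniformly parabolic equation with smooth coefficients is smooth \cite{hormander}, and its derivatives on compact subsets are bounded in terms of its $L^1$ norm, the ellipticity constant and bounds on the coefficients \cite{lieberman}. The measure $\mathbb P(X_t^\mu\in\dif x)\dif t$ has mass $T$ and solves the forward equation on $U$, so this applies to $\rho$. The functions $V,\bar b,\bar\Sigma,s$ are regular. Hence each derivative of $m$ is bounded on the $\ell_0$-neighborhood of $\supp\psi$, uniformly over the class. Together with $\rho\ge\kappa$ and $\rho\bar\Sigma\succeq\kappa^2I$, this justifies the cutoff in Section \ref{sec:alg}.

Since $F$ is bounded, we may assume $\tau\le1$. The bounds \eqref{eq:moment} also hold for the first four components of $\Lambda$, with $s=1,V,\bar b,\bar\Sigma$ and $\vv_S=1$. For the first two, use Lemma \ref{lem:weak} and Minkowski's inequality. The next two satisfy \eqref{eq:claim} by Lemma \ref{lem:local}(1)--(2) and Taylor's formula in $a$. The episodes are independent and identically distributed, so
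\begin{equation}\label{eq:lin}
\E\Big|\Lambda_N(u)-\int um\Big|^2\le C\tau^2\|u\|_4^2,\qquad u\in C_c^\infty(U).
\end{equation}

Apply \eqref{eq:lin} to the derivatives of $\mathsf k_\ell(z-\cdot)$ of order at most two, whose norms $\|\cdot\|_4$ are at most $C\ell^{-(n+7)}$. The vanishing moments of $\mathsf k$ give $|\mathcal J(\mathsf k_\ell*m-m)|\le C\ell^P$ on $\supp\psi$. As $\ell^P=\ell_0^P\tau$ and $P=2(n+7)$,
\begin{equation}\label{eq:quad}
\sup_{z\in\supp\psi}\E|\mathcal J(\hat m-m)(z)|^2\le C\big(\tau^2\ell^{-P}+\ell^{2P}\big)\le C\tau.
\end{equation}

Expand $F$ to first order in its second argument, and integrate by parts in $x$:
\[
\hat G-G=\int u_*\cdot(\hat m-m)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le C\int_{\supp\psi}|\mathcal J(\hat m-m)|^2.
\]
Here $u_*=\sum_{|\gamma|\le2}(-1)^{|\gamma|}\partial_x^\gamma\big[F_\gamma(\cdot,\mathcal Jm)\big]$, and $F_\gamma$ is the derivative of $F$ in the variable representing $\partial_x^\gamma m$. The function $u_*$ is deterministic and supported in $\supp\psi$, and $\|u_*\|_4\le C$. By \eqref{eq:quad}, $\E|\mathrm{Rem}|\le C\tau$.

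Since $\mathsf k$ is even, the $j$-th component of the linear term equals
\[
\Big(\Lambda_{N,j}(\mathsf k_\ell*u_{*,j})-\int(\mathsf k_\ell*u_{*,j})\,m_j\Big)+\int u_{*,j}\,(\mathsf k_\ell*m_j-m_j).
\]
We have $\|\mathsf k_\ell*u_{*,j}\|_4\le C$ independently of $\ell$. So the first part has expected absolute value at most $C\tau$ by \eqref{eq:lin}. The second part is at most $C\ell^P\le C\tau$. Hence $\E|\hat G-G|\le C\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $\eta$ below the constant of Theorem \ref{thm:lower}, that theorem gives $N^*\ge c\vv/\eta^2$ for all $h$ and $\eps$. Theorem \ref{thm:upper} gives $N^*\le C\vv/\eta^2$ when $h+\eps^2\le c\eta$. This proves (1) and the necessity in (2). For sufficiency, use the smaller level $\eps'(h)=\min\{\eps(h),\sqrt{c\eta/2}\}$. Under the stated conditions $\vv(h,\eps'(h))$ stays bounded as $h\to0$, and (1) applies once $h\le c\eta/2$.
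\end{proof}

\section{Proofs of Technical Lemmas}

We use the following standard facts \cite[Chapter 2]{krylov}. Consider an SDE with Lipschitz coefficients whose derivatives have polynomial growth. The moments of its solution, and of the derivatives of the solution in the initial point, grow polynomially in that point. Consequently, $x\mapsto\E\varphi(X_s^{t,x})$ inherits $j$ continuous derivatives of polynomial growth from $\varphi$, uniformly in $t\le s\le T$. For $j\ge2$, the associated backward equations hold classically. A held action can be treated as an additional, constant coordinate of the state.

\subsection{Proof of Lemma \ref{lem:local}}

\begin{proof}
Part (1) follows from the moment bounds and the Burkholder--Davis--Gundy inequality.

Let $y$ denote the state and $z$ the reward accrued since time $t$. Their generator is $\mathcal G=\cL+r\partial_z$. For a smooth $\Phi(t,y,z)$ with derivatives of polynomial growth, repeated use of Dynkin's formula gives
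\begin{equation}\label{eq:dynkin}
\E\Phi(t+\delta,X_{t+\delta},R)=\sum_{i=0}^j\frac{\delta^i}{i!}\mathcal G^i\Phi(t,x,0)+\int_0^\delta\frac{(\delta-s)^j}{j!}\E\,\mathcal G^{j+1}\Phi(t+s,X_{t+s},Z_{t+s}-Z_t)\dif s.
\end{equation}

For (2), take $j=1$ and let $\Phi$ be $y-x$, $(y-x)(y-x)^\top$ or $z$. Then $\Phi(t,x,0)=0$ and $\mathcal G\Phi(t,x,0)=f$. The function $\mathcal G^2\Phi$ does not depend on $z$, and all its derivatives in $(y,x,a)$ have polynomial growth. So the integral is $\delta^2$ times a regular function of $(x,a)$. For (3), take $j=1$ and let $\Phi$ be $\varphi$, or $\varphi$ times one of these three functions.

For (4), put $\upsilon=p\cdot(y-x)$. Then
\[
\mathcal G(\upsilon^3)=3\upsilon^2(p\cdot b)+3\upsilon\Sigma_p,\qquad\mathcal G(\upsilon z)=z\,(p\cdot b)+\upsilon r.
\]
Both vanish at $(t,x,0)$. At that point,
\[
\mathcal G^2(\upsilon^3)=6(p\cdot b)\Sigma_p+3p^\top\Sigma\partial_x\Sigma_p,\qquad\mathcal G^2(\upsilon z)=2r\,(p\cdot b)+p^\top\Sigma\partial_xr.
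\]
Now apply \eqref{eq:dynkin} with $j=2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:weak}}

\begin{proof}
The moment bounds, and their conditional versions given $\cF_k$, follow from linear growth and Gronwall's inequality. For the rest we follow the weak error argument of \cite{tt}. By homogeneity, assume $\|u\|_4=1$. Let $(\tilde r,\tilde g)$ be either $(r,g)$ or $(us,0)$, and let $\Phi$ be the value function of $\mu$ for these rewards.

The spatial derivatives of $\Phi$ up to order four are $\cO(1)$. By the backward equation, so are $\partial_t\partial_x\Phi$ and $\partial_t\partial^2_{xx}\Phi$. The same equation gives
\[
B:=\cL[\Phi]+\tilde r=(b-\bar b)\cdot\partial_x\Phi+\tfrac12(\Sigma-\bar\Sigma):\partial_{xx}^2\Phi+\tilde r-\bar{\tilde r}.
\]
Hence $\bar B=0$, and $B$ has one time derivative, two state derivatives and two action derivatives that are $\cO(1)$.

Taylor's formula in the action yields $\E[B(t_j,X_{t_j},\alpha_{t_j})\mid\cF_j]=\cO(\eps^2)$. Dynkin's formula with the action held then yields $\E[B(t,X_t,\alpha_t)\mid\cF_j]=\cO(h+\eps^2)$ for $t\in[t_j,t_{j+1})$. By It\^o's formula and the conditional moment bounds,
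\[
\E\Big[\int_{t_k}^T\tilde r(t,X_t,\alpha_t)\dif t+\tilde g(X_T)\,\Big|\,\cF_k\Big]-\Phi(t_k,X_{t_k})=\E\Big[\int_{t_k}^TB(t,X_t,\alpha_t)\dif t\,\Big|\,\cF_k\Big]=\cO(h+\eps^2).
\]
The choice $(r,g)$ is the last assertion. For $(us,0)$, take $k=0$ and replace the integral by its Riemann sum. By Dynkin's formula this changes the expectation by at most $Ch^2$ per step. Omitting the last step costs at most $Ch$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:entropy}}

We compare the diffusion with a Gaussian flow by an entropy estimate for Fokker--Planck equations, in the spirit of \cite{brs}. The flow is chosen to have the covariance rate of the diffusion at time $0$ and to end at $\mathcal N(y,hI)$.

\begin{proof}
Write the position as $y+z$ with $z\in\R^2$, and let $\Xi(z)=I+\theta Q(y+z)\succeq\frac12I$. For $t\in(0,h]$, let $q_t$ be the density of $\mathcal N(0,\Gamma_t)$, where
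\[
\Gamma_t=tI+t(1-t/h)\,\theta Q(y).
\]
Then $\Gamma_h=hI$ and $\partial_tq_t=\frac12\dot\Gamma_t:\partial^2_{zz}q_t$. The bound $|Q(y)|\le\min\{2|y|,1/2\}$ in operator norm gives
\begin{equation}\label{eq:gamma}
\tfrac t2I\preceq\Gamma_t\preceq\tfrac{3t}2I,\qquad|\Gamma_t^{-1}-I/t|\le4|y|/t,\qquad|\partial_z\log q_t|\le2|z|/t.
\end{equation}
Decompose
\begin{equation}\label{eq:decomp}
\Xi(z)-\dot\Gamma_t=\theta\Big(Q(z)+H(z)+\frac{2t}hQ(y)\Big),\qquad H(z)=Q(y+z)-Q(y)-Q(z).
\end{equation}
Since $Q(0)=0$ and $Q$ has bounded second derivatives, $|\partial_zH|\le C|y|$ and $|H(z)|\le C|y||z|$.

\emph{Step 1: reduction to a drift.} Let $\varphi\in C_b^\infty(\R^2)$, and let $\mathcal D=z_1\partial_2-z_2\partial_1$ be the generator of rotations. The definition \eqref{eq:Q} gives the identity
\[
\tfrac12Q(z):\partial^2_{zz}\varphi=\chi(|z|^2)\,\mathcal D\,\partial_2\varphi.
\]
The operator $\mathcal D$ is antisymmetric and annihilates radial functions. Integrating each term of \eqref{eq:decomp} by parts, we obtain
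\begin{equation}\label{eq:beta}
\frac12\int q_t\,(\Xi-\dot\Gamma_t):\partial_{zz}^2\varphi=\int q_t\,\beta_t\cdot\partial_z\varphi,\qquad\beta_t=-\theta(\beta^1_t+\beta^2_t+\beta^3_t),
\end{equation}
where
\[
\beta^1_t=\chi(|z|^2)(\mathcal D\log q_t)\,e_2,\qquad\beta^2_t=\tfrac12\big(\operatorname{div}H+H\partial_z\log q_t\big),\qquad\beta^3_t=\frac thQ(y)\,\partial_z\log q_t.
\]
Let $z^\perp=(-z_2,z_1)$. As $z^\perp\cdot z=0$, we have $\mathcal D\log q_t=-z^\perp\cdot(\Gamma_t^{-1}-I/t)z$. By \eqref{eq:gamma},
\[
|\beta^1_t|+|\beta^2_t|\le C|y|\big(1+|z|^2/t\big),\qquad|\beta_t^3|\le4|y||z|/h.
\]
Therefore, since $h\le1$,
\begin{equation}\label{eq:energy}
\int_0^h\!\!\int q_t|\beta_t|^2\dif z\dif t\le C\theta^2|y|^2\int_0^h\Big(1+\frac t{h^2}\Big)\dif t\le C\theta^2|y|^2.
\end{equation}

\emph{Step 2: the entropy bound.} For $f\in C_b^\infty(\R^2)$, let $\varphi(t,z)=\log(P^\theta_{h-t}e^f)(y+z)$. This function is smooth and bounded, has bounded derivatives, and solves
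\[
\partial_t\varphi+\tfrac12\Xi:\partial^2_{zz}\varphi+\tfrac12\partial_z\varphi^\top\Xi\,\partial_z\varphi=0.
\]
By \eqref{eq:beta} and $\Xi\succeq\frac12I$,
\[
\frac{\dif}{\dif t}\int q_t\varphi=-\int q_t\Big(\beta_t\cdot\partial_z\varphi+\tfrac12\partial_z\varphi^\top\Xi\,\partial_z\varphi\Big)\le\int q_t|\beta_t|^2.
\]
Integrate over $(0,h]$, using that $q_t$ concentrates at $0$ as $t\downarrow0$. With \eqref{eq:energy}, this gives
\[
\int f\,\dif\mathcal N(y,hI)-\log\int e^f\,\dif P_h^\theta(y,\cdot)\le C\theta^2|y|^2.
\]
By mollification, the inequality extends to all bounded continuous $f$. The supremum of the left side over such $f$ is the required relative entropy, by the Donsker--Varadhan formula \cite[Lemma 1.4.3]{de}.
\end{proof}

\section{Conclusion}

We have determined how far the local exploration of \cite{cgz} can be reduced without a sample size that grows with the decision frequency. With observations at decision times, it can be removed for scalar volatility control, reduced to order $\sqrt h$ and no further for vector volatility control, and must stay bounded away from zero for drift control.

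Our upper bounds assume more smoothness than \cite{cgz} and a compactly supported direction $\psi$. We have not tracked their dependence on the dimension, and we do not claim that the bias $h+\eps^2$ is optimal. The lower bounds are proved for a linear policy. The exploration-free results need a system that evolves continuously between decisions (Remark \ref{rmk:euler}). It remains open how they change under observation noise and at points where the Jacobian of the policy loses rank.

\begin{thebibliography}{99}\small
\bibitem{basei} M.~Basei, X.~Guo, A.~Hu, and Y.~Zhang. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{bmy} T.~R. Bielecki, T.~Mastrolia, and H.~Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151, 2026.
\bibitem{bhx} J.~Blanchet, L.~Hao, and R.~Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.
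\bibitem{brs} V.~I. Bogachev, M.~R\"ockner, and S.~V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. \emph{J. Funct. Anal.}, 271, 2016.
\bibitem{cgz} Z.~Cheng, X.~Guo, and Y.~Zhang. Deterministic policy gradient for reinforcement learning with continuous time and state. arXiv:2509.23711, 2025.
\bibitem{de} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem{gm} E.~Gobet and R.~Munos. Sensitivity analysis using It\^o--Malliavin calculus and martingales, and application to stochastic optimal control. \emph{SIAM J. Control Optim.}, 43, 2005.
\bibitem{goldstein} L.~Goldstein and K.~Messer. Optimal plug-in estimators for nonparametric functional estimation. \emph{Ann. Statist.}, 20, 1992.
\bibitem{ghy} X.~Guo, Y.~Huang, and X.~Yu. Deterministic policy gradient for learning equilibrium in time-inconsistent control problems. arXiv:2606.11798, 2026.
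\bibitem{hormander} L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.}, 119, 1967.
\bibitem{jz} Y.~Jia and X.~Y. Zhou. q-Learning in continuous time. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{ku} N.~Kallus and M.~Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. In \emph{NeurIPS}, 2020.
\bibitem{krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{lieberman} G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.
\bibitem{neuberger} A.~Neuberger. Realized skewness. \emph{Rev. Financ. Stud.}, 25, 2012.
\bibitem{prs} G.~Pammer, B.~A. Robinson, and W.~Schachermayer. A regularized Kellerer theorem in arbitrary dimension. arXiv:2210.13847, 2022.
\bibitem{silver} D.~Silver, G.~Lever, N.~Heess, T.~Degris, D.~Wierstra, and M.~Riedmiller. Deterministic policy gradient algorithms. In \emph{ICML}, 2014.
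\bibitem{sunsano} L.~Sun and A.~Sano. Identifiability and performance analysis of output over-sampling approach to direct closed-loop identification. \emph{Trans. Soc. Instrument and Control Engineers}, 45(7):339--348, 2009.
\bibitem{stz} L.~Szpruch, T.~Treetanthiploet, and Y.~Zhang. Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models. arXiv:2112.10264, 2021.
\bibitem{tt} D.~Talay and L.~Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8, 1990.
\bibitem{tallec} C.~Tallec, L.~Blier, and Y.~Ollivier. Making deep Q-learning methods robust to time discretization. In \emph{ICML}, 2019.
\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wzz} H.~Wang, T.~Zariphopoulou, and X.~Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. \emph{J. Mach. Learn. Res.}, 21, 2020.
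\bibitem{yao} C.~Yao, Y.~P. Zhang, L.~Yang, and Y.~Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
\end{thebibliography}

\end{document}
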